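# Self-Oblivious Geometric Optimization in the Bandit Setting Against an Adaptive Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** McMahan and Blum [1] call an online algorithm *self-oblivious* if the distribution it plays depends on the past costs and not on its own past random choices. They use this property of a full-information subroutine to handle adaptive adversaries. We ask whether a bandit algorithm, whose random choices determine everything it learns, can have the property itself. For every compact $S\subseteq\mathbb R^n$ and every $\rho\in(0,1]$, we give an algorithm with expected regret $\mathcal O((n\ln T)^3\sqrt T/\rho)$ whose distribution, with high probability, stays within total variation $\rho$ of a fixed function of the true cost history on all $T$ rounds. Both guarantees hold against an adaptive adversary. The dependence on $T$ and $\rho$ is optimal up to logarithms. We also show that the function must remember more than the sum of the past costs: following any rule that depends only on this sum forces regret $\Omega(\min\{T,(T/\rho)^{2/3}\})$.

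## 1 Introduction

McMahan and Blum [1] study a repeated game on a bounded set $S\subseteq\mathbb R^n$. On round $t$ an algorithm picks $x^t\in S$, an adversary who has seen the earlier decisions picks a cost vector $c^t$, and the algorithm pays and observes $c^t\cdot x^t$. Their starting point is imitation. If the sum of the past costs is estimated well enough, the bandit algorithm can play nearly the distribution that the Kalai-Vempala algorithm [2] would play with full information. That distribution is a function of the cost history alone. They call such algorithms self-oblivious, and show, with an idea of Kalai, that adaptivity gives the adversary no advantage against them.

Their regret bound of $\tilde{\mathcal O}(T^{3/4})$ was improved to $T^{2/3}$ by Dani and Hayes [4], and then to $\sqrt T$ [5, 6], with the nearly optimal $\tilde{\mathcal O}(n\sqrt T)$ holding against adaptive adversaries [7]. These $\sqrt T$ analyses control the total cost. They do not say that the algorithm imitates anything.

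In this paper we ask what imitation costs. An algorithm that follows a full-information rule has a strategy that can be reconstructed from a record of the costs. Two copies of it facing the same costs hold nearly the same strategy on every round, without communication or shared randomness, even if the adversary watches both and tries to drive them apart.

Ignoring logarithms and polynomial factors in $n$, we prove that the best regret compatible with imitation to accuracy $\rho\ge T^{-1/2}$ is $\sqrt T/\rho$ (Theorems 3 and 4). If the imitated rule reads only the sum of the past costs, the answer becomes $(T/\rho)^{2/3}$ (Theorem 5). This second class contains the Kalai-Vempala algorithm, exponential weights, and follow the regularized leader with any schedule of regularizers fixed in advance. So the original plan of [1] can reach $\sqrt T$ regret, but only with a different kind of full-information algorithm.

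The closest earlier work concerns stochastic bandits. Chen and Lu [8] show that, for finitely many arms, the optimal product of the regret and the standard deviation of the pull counts is $\tilde\Theta(T^{3/2})$. This has the same form as our tradeoff. Zhang et al. [9] study policies that concentrate across repetitions of a stochastic experiment. Replicability [10, 11] instead requires identical decisions from two runs that share their random bits, and Ahmadi, Bhandari and Blum [11] prove a $\sqrt T/\rho$ lower bound for it under full information. The lower bounds in [8, 11] exploit resampling of the costs. They do not apply here, because our imitated rule sees the realized costs. Related in spirit to Theorem 5 are the lower bounds for algorithms that separate exploration from exploitation [4] and for mean-based algorithms [12].

The idea of our approach is as follows. A decision that is bad for a long time is rarely sampled, so its total cost is poorly known. If it later catches up, a rule that reads sums will act on a quantity the bandit algorithm does not know. Our rule instead profits from the comeback while it is still incomplete. It then forgets the past and spends the profit on halving its learning rate. Restarts occur at random times, and we average over all of them, so the adversary has no threshold to aim at.

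Several ingredients are borrowed. The estimator is that of [5], and competing with switching decisions goes back to [13]. Restarting after negative regret appears in [14], and cancelling estimation error with negative regret appears in [15]. The soft restart test is modeled on noisy thresholds in differential privacy [16].

## 2 Problem Formalization

Let $S\subseteq\mathbb R^n$ be compact and span $\mathbb R^n$, and let $K$ be its convex hull. The horizon $T\ge2$ is known. An adversary maps each decision history $(x^1,\dots,x^{t-1})$ to a vector $c^t$ with $|c^t\cdot x|\le1$ on $S$. We write $c^{s:t}=\sum_{r=s}^t c^r$, with empty sums equal to zero. As in [1], expected regret is
$$E\Big[\sum_{t=1}^T c^t\cdot x^t-\min_{x\in S}c^{1:T}\cdot x\Big].$$

A *bandit algorithm* draws $x^t$ from a distribution $p^t$ determined by its earlier decisions $x^s$ and observations $z^s=c^s\cdot x^s$. An algorithm with hidden state is put in this form by taking conditional laws. A *rule* is a map $F$ from cost histories to distributions on $S$, that is, a self-oblivious full-information algorithm.

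**Definition.** A bandit algorithm *follows $F$ within $\rho$* if, against every adversary,
$$\Pr\Big[\mathrm{TV}\big(p^t,F(c^1,\dots,c^{t-1})\big)\le\rho\ \text{ for all }t\le T\Big]\ge1-\frac1T .$$
It is *$\rho$-self-oblivious* if it follows some rule within $\rho$.

If two independent copies face the same costs, then fixing the coins of one makes it part of the adversary of the other. Hence, with probability at least $1-2/T$, their distributions are within $2\rho$ on every round.

## 3 Algorithm

We describe a rule REX (*Restarting EXperts*) and a bandit algorithm BSO (*Bandit Self-Oblivious*) that runs REX on estimated costs. We may assume that $T$ exceeds a large absolute constant, that $T\ge4n^2$, and that $\rho\ge T^{-1/2}$. Otherwise, playing one fixed decision already meets our bound. For a small absolute constant $\kappa\in(0,1)$, set
$$\Lambda=14n\ln T,\quad \gamma=\frac n{\sqrt T},\quad R=\frac{n^2}\gamma,\quad \eta=\frac{\kappa\rho}{\Lambda^2\sqrt T},\quad \eta_j=2^{-j}\eta,\quad m_j=\frac{8\Lambda}{\eta_j}.$$
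Then $\gamma\le1/2$, $\eta R\le1$ and $6R\le m_j$. REX accepts any input sequence $g^1,g^2,\dots$ with $|g^t\cdot u|\le R$ on $K$.

**Epochs.** A *state* $(a,j)$ means that the current epoch began after round $a$ and was preceded by $j$ restarts. In this state, for $t\ge a$ and $u\in K$, define
$$d_t(u)=g^{a+1:t}\cdot u-\min_{v\in K}g^{a+1:t}\cdot v,\qquad h_t(u)=m_j+d_t(u),$$
$$H_t(u)=\max_{a\le s\le t}h_s(u),\qquad \Psi_t=\max_{u\in K}\frac{H_t(u)}{h_t(u)}.$$
Thus $d_t(u)$ is the amount by which $u$ trails the leader, and $\Psi_t$ measures the largest comeback.

A *plan* $(s,v,w)\in\{a,\dots,T\}\times K\times K$ plays $v$ through round $s$ and $w$ afterwards. Let $\nu$ be the uniform probability measure on plans, with volume on $K$ taken in its affine hull. Writing $s\wedge t=\min(s,t)$, the *score* of a plan is
$$\Phi_t(s,v,w)=d_{s\wedge t}(v)+d_t(w)-d_{s\wedge t}(w)+2\big(H_t(w)-8m_j\big)_+ .$$
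The first three terms are the plan's regret in the epoch so far. The last is a penalty for switching to a point that has been far behind. Let $q^{t+1}_{a,j}$ be the law of the point played on round $t+1$ by a plan drawn with $\nu$-density proportional to $e^{-\eta_j\Phi_t}$.

**Restarts.** The state starts at $(0,0)$. After round $t<T$, it moves from $(a,j)$ to $(t,j+1)$ with probability $\lambda(\Psi_t)$, where
$$\lambda(\psi)=0\ \text{ if }\psi\le2,\qquad \lambda(\psi)=\min\{1,T^{3(\psi-3)}\}\ \text{ if }\psi>2 .$$
A *schedule* $\omega$ is a trajectory of this chain with positive probability. Let $q^t_\omega$ be $q^t_{a,j}$ for the state of $\omega$ on round $t$, and let $Q^t=E_\omega[q^t_\omega]$. The schedule is averaged out, so $Q^t$ is a deterministic function of $g^1,\dots,g^{t-1}$.

**Decisions.** Fix a barycentric spanner $B=\{b_1,\dots,b_n\}\subseteq S$, that is, a basis in which every point of $S$ has coordinates in $[-1,1]$. One always exists [3]. By Carathéodory's theorem we can also fix a measurable way to round each $w\in K$ to a random point of $S$ with mean $w$. The distribution $\mathrm{REX}(g^1,\dots,g^{t-1})$ plays a uniform element of $B$ with probability $\gamma$, and otherwise rounds a sample from $Q^t$.

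> **Algorithm 1: BSO.** For $t=1,\dots,T$:
> 1. Let $p^t=\mathrm{REX}(\hat c^1,\dots,\hat c^{t-1})$ and $\Sigma_t=E_{x\sim p^t}[xx^\top]$.
> 2. Play $x^t\sim p^t$ and observe $z^t$.
> 3. Set $\hat c^t=z^t\,\Sigma_t^{-1}x^t$.

## 4 Analysis

### 4.1 Preliminaries

The letter $C$ denotes absolute constants that do not depend on $\kappa$. Let $\|u\|_t^2=u^\top\Sigma_t^{-1}u$, and let $E_t$ denote expectation given the first $t-1$ rounds. Since $\Sigma_t\succeq\frac\gamma n\sum_i b_ib_i^\top$, every $u\in K$ satisfies
$$\|u\|_t^2\le R,\qquad|\hat c^t\cdot u|\le R,\qquad E_t[\hat c^t]=c^t,\qquad E_t[(\hat c^t\cdot u)^2]\le\|u\|_t^2. \tag{1}$$
In particular the estimates are valid inputs to REX. Rounding can only increase second moments, so
$$E_{x\sim Q^t}[xx^\top]\preceq2\Sigma_t. \tag{2}$$

We need two facts about REX. They hold for every input sequence and are proved in Appendix A.

**Lemma 1.** *Consider an epoch of a schedule, with state $(a,j)$ and last round $\tau$. For $a\le t\le\tau$:*

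1. *$H_t(u)\le4h_t(u)$ for all $u\in K$.*
2. *$\min\Phi_t\le0$, and $\min\Phi_t\le-m_j$ if $\Psi_t>2$.*
3. *$-\ln\int e^{-\eta_j\Phi_t}d\nu\le\eta_j\min\Phi_t+\Lambda$.*
4. *If $t<\tau$, then $(y\cdot u)^2\le(36\eta_jH_t(u))^2\,E_{x\sim q^{t+1}_{a,j}}[(y\cdot x)^2]$ for all $u\in K$ and $y\in\mathbb R^n$.*

**Lemma 2.** *Let $N_\omega(u)$ be the sum, over the epochs of $\omega$, of the final values $h_\tau(u)$. For every $u\in K$,*
$$\sum_tE_{x\sim q^t_\omega}[g^t\cdot x]\le g^{1:T}\cdot u+m_0-\tfrac13N_\omega(u)+\eta\sum_tE_{x\sim q^t_\omega}[(g^t\cdot x)^2].$$

We first bound the estimation error at $u$ in terms of the norms $\|u\|_t$. Lemma 1 then shows that this error is small *relative to* $h_t(u)$, and we prove that REX is stable under such relative errors. Finally, the negative term in Lemma 2 absorbs the error at the best decision.

### 4.2 High Probability Bounds on Estimates

Let $\delta^t=\hat c^t-c^t$.

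**Theorem 1.** *With probability at least $1-1/T$, for all $0\le a<t\le T$ and all $u\in K$,*
$$|\delta^{a+1:t}\cdot u|\le C\sqrt{\Lambda\textstyle\sum_{r=a+1}^t\|u\|_r^2}+C\Lambda R .$$

*Proof.* Fix $a,t,u$, and write $V=\sum_{r=a+1}^t\|u\|_r^2\le RT$. For $|\beta|\le1/(2R)$, (1) gives $E_r[e^{\beta\delta^r\cdot u}]\le e^{\beta^2\|u\|_r^2}$. By Markov's inequality,
$$\beta\,\delta^{a+1:t}\cdot u\le\beta^2V+\Lambda$$
except with probability $e^{-\Lambda}=T^{-14n}$.

In the coordinates of $B$, cut $[-1,1]^n$ into cubes of side $1/(nT)$, and choose a point of $K$ from each cube that meets $K$. Take a union bound over these points, over $a$ and $t$, and over $\beta=\pm2^{-i}/(2R)$ for $0\le i\le T$. There are at most $T^{3n+5}$ events. Using the largest available $|\beta|\le\sqrt{\Lambda/V}$ gives $|\delta^{a+1:t}\cdot u|\le3\sqrt{\Lambda V}+2\Lambda R$ at every chosen point.

Any other point of $K$ differs from a chosen one by $\sum_iy_ib_i$ with $\sum_i|y_i|\le1/T$. This changes the left side by at most $2R$ and $\sqrt V$ by at most $\sqrt R$. □

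### 4.3 Relating the Distributions of BSO and REX

Fix a play of the game for which the conclusion of Theorem 1 holds. We compare REX on the inputs $\hat c$ with REX on the inputs $c$, using hats for quantities computed from $\hat c$. In this subsection the only randomness is that of the schedules. In state $(a,j)$, define the relative error
$$\epsilon_t=\max_{a\le r\le t}\ \max_{u\in K}\frac{|\delta^{a+1:r}\cdot u|}{\hat h_r(u)}.$$

**Lemma 3.** *Consider an epoch of a schedule for $\hat c$, with state $(a,j)$ and last round $\tau$. For $a\le t<\tau$,*
$$\mathrm{TV}(\hat q^{t+1}_{a,j},q^{t+1}_{a,j})\le C\Lambda\epsilon_t. \tag{3}$$
*For $a\le t\le\tau$, if $\epsilon_t\le1/(60\ln T)$, then*
$$|\lambda(\Psi_t)-\lambda(\hat\Psi_t)|\le120\,\epsilon_t(\ln T)\,\lambda(\hat\Psi_t)+3T^{-3}. \tag{4}$$

*Proof.* We may assume $\epsilon=\epsilon_t\le1/20$. Let $a\le r\le t$. The function $\hat d_r(u)-\delta^{a+1:r}\cdot u$ is at least $-\epsilon m_j$ everywhere, and it is at most $\epsilon m_j$ where $\hat d_r=0$. Subtracting its minimum gives $d_r$. Hence
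$$|d_r-\hat d_r|\le2\epsilon\hat h_r,\qquad|H_t-\hat H_t|\le2\epsilon\hat H_t. \tag{5}$$
Since $\hat\Phi_t(s,v,w)\ge\hat d_{s\wedge t}(v)+\hat H_t(w)-16m_j$, it follows that
$$|\Phi_t-\hat\Phi_t|\le2\epsilon\big(\hat d_{s\wedge t}(v)+5\hat H_t(w)\big)\le10\epsilon(\hat\Phi_t+16m_j).$$

For $\alpha\in[0,1]$ let $U_\alpha=\eta_j\big((1-\alpha)\hat\Phi_t+\alpha\Phi_t+16m_j\big)$, and let $\nu_\alpha$ have $\nu$-density proportional to $e^{-U_\alpha}$. Then $0\le U_0/2\le U_\alpha\le3U_0/2$ and $|U_1-U_0|\le20\epsilon U_\alpha$. Nonnegativity of $\mathrm{KL}(\nu_\alpha\|\nu)$, Jensen's inequality, and parts 2 and 3 of Lemma 1 give, in turn,
$$E_{\nu_\alpha}[U_\alpha]\le-\ln\int e^{-U_\alpha}d\nu\le-\tfrac32\ln\int e^{-U_0}d\nu\le\tfrac32\cdot129\Lambda .$$
So for any set $A$ of plans,
$$\Big|\frac d{d\alpha}\nu_\alpha(A)\Big|=|\mathrm{Cov}_{\nu_\alpha}(1_A,U_1-U_0)|\le E_{\nu_\alpha}|U_1-U_0|\le C\Lambda\epsilon .$$
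Integrating over $\alpha$ proves (3).

By (5) and $\hat\Psi_t\le4$, we have $|\Psi_t-\hat\Psi_t|\le16\epsilon/(1-2\epsilon)\le20\epsilon$. The function $\tilde\lambda(\psi)=\min\{1,T^{3(\psi-3)}\}$ satisfies $0\le\tilde\lambda-\lambda\le T^{-3}$, and its logarithm is $(3\ln T)$-Lipschitz. Now (4) follows from $e^x-1\le2x$ at $x=60\epsilon\ln T\le1$. □

**Theorem 2.** *BSO follows REX within $\rho$.*

*Proof.* Let $\omega$ be a random schedule for $\hat c$. An individual schedule may be poorly explored, so we measure its exploration by
$$k^r_\omega=E_{x\sim\hat q^r_\omega}\|x\|_r^2,\qquad V_\omega=\sum_{r=1}^Tk^r_\omega .$$
By (2), $E_\omega[V_\omega]\le2nT$.

Let $r\le t$ be rounds of an epoch of $\omega$ with state $(a,j)$. Apply part 4 of Lemma 1 with $y=\Sigma_r^{-1}u$, then Cauchy-Schwarz, then part 1:
$$\|u\|_r\le36\eta_j\hat H_{r-1}(u)\sqrt{k^r_\omega}\le144\eta_j\hat h_t(u)\sqrt{k^r_\omega}.$$
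Substitute this in Theorem 1, and use $\Lambda/\hat h_t(u)\le\eta_j$. Throughout the epoch we obtain
$$\epsilon_t\le2^{-j}\epsilon_\omega,\qquad\text{where }\ \epsilon_\omega=C\eta\big(\sqrt{\Lambda V_\omega}+R\big). \tag{6}$$
Moreover $E_\omega[\epsilon_\omega]\le C\eta\Lambda\sqrt T=C\kappa\rho/\Lambda$.

Now run the chains for $\hat c$ and $c$ with the same uniform random numbers. If they agree through round $t$, they separate after it with probability $|\lambda(\Psi_t)-\lambda(\hat\Psi_t)|$. By (4), with all quantities evaluated in the state of $\omega$ on round $t$, they ever separate with probability at most
$$\Pr\Big[\epsilon_\omega>\frac1{60\ln T}\Big]+120(\ln T)\,E_\omega\Big[\sum_{t<T}\epsilon_t\lambda(\hat\Psi_t)\Big]+3T^{-2}.$$
The state on round $t$ determines $\epsilon_t$. Inside the expectation we may therefore replace $\lambda(\hat\Psi_t)$ by the indicator that $\omega$ restarts after round $t$. There is at most one restart for each $j$, so by (6) the resulting sum is at most $2\epsilon_\omega$. With Markov's inequality for the first term, the separation probability is at most $300(\ln T)E_\omega[\epsilon_\omega]+3T^{-2}$.

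When the chains agree we use (3) and (6). For every $t$, this gives
$$\mathrm{TV}(\hat Q^t,Q^t)\le C\Lambda E_\omega[\epsilon_\omega]+3T^{-2}\le C\kappa\rho+3T^{-2}\le\rho$$
when $\kappa$ is small enough. Rounding and mixing with $B$ do not increase total variation. □

### 4.4 A Bound on the Expected Regret of BSO

**Theorem 3.** *BSO is $\rho$-self-oblivious, and its expected regret against any adaptive adversary is $\mathcal O((n\ln T)^3\sqrt T/\rho)$.*

*Proof.* The first claim is Theorem 2. From now on all quantities refer to the inputs $\hat c$. Let $N(u)=E_\omega[N_\omega(u)]$. By parts 1 and 4 of Lemma 1, for every round $t$ and schedule $\omega$,
$$(y\cdot u)^2/N_\omega(u)^2\le(144\eta)^2E_{x\sim q^t_\omega}[(y\cdot x)^2].$$
Average over $\omega$, using Jensen's inequality on the left and (2) on the right. Taking $y=\Sigma_t^{-1}u$ yields $\|u\|_t\le C\eta N(u)$. So on the event of Theorem 1, for all $u\in K$ and small enough $\kappa$,
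$$\delta^{1:T}\cdot u\le C\eta\sqrt{\Lambda T}\,N(u)+C\Lambda R\le\tfrac13N(u)+C\Lambda R. \tag{7}$$
Off that event, $\delta^{1:T}\cdot u\le2RT$.

Let $\bar x^t$ be the mean of $Q^t$. By (1) and (2),
$$E_t[c^t\cdot x^t]\le E_t[\hat c^t\cdot\bar x^t]+2\gamma,\qquad E_tE_{x\sim Q^t}[(\hat c^t\cdot x)^2]\le2E_t\|x^t\|_t^2=2n .$$
Average Lemma 2 over $\omega$, let $u$ be the best decision in hindsight, apply (7), and take expectations. The expected regret is at most
$$m_0+C\Lambda R+2R+2\eta nT+2\gamma T=\mathcal O(\Lambda^3\sqrt T/\rho).\qquad\square$$

The proofs use the observations only through $|z^t|\le1$ and $E_t[z^t\mid x^t]=c^t\cdot x^t$. Theorem 3 therefore also holds for noisy observations of this kind, with BSO following REX on the mean costs.

## 5 Lower Bounds

Here $S=\{e_1,e_2\}$, and $T$ exceeds a large absolute constant. Both bounds use only cost sequences fixed in advance.

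### 5.1 Arbitrary Rules

Independent, identically distributed costs cannot give the bound we want. A deterministic algorithm does well against them, and it is exactly self-oblivious. We must put the random costs where the algorithm has a fair chance of missing them, and then show that it cannot change where it looks.

**Theorem 4.** *There is an absolute constant $\kappa_0>0$ such that, for $\rho\le\kappa_0/\ln T$, every $\rho$-self-oblivious algorithm has expected regret $\Omega(\min\{T,\sqrt T/\rho\})$ on some cost sequence.*

We use the following lemma, proved in Appendix B.

**Lemma 4.** *Let $\xi_1,\dots,\xi_T$ be signs with mean $\theta\in[-\frac12,\frac12]$, let $\chi_1,\dots,\chi_T$ be Bernoulli$(\frac34)$, and let $U$ have a law not depending on $\theta$, all independent. Let $Y$ be a bounded function of $(\chi_1\xi_1,\dots,\chi_T\xi_T,U)$ with $\mathrm{Var}(Y\mid\xi)\le\sigma^2$ for every $\xi$. Then $Z=E[Y\mid\xi]$ satisfies, for $x>0$,*
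$$\Big|\frac d{d\theta}E_\theta Z\Big|\le2\sigma\sqrt T,\qquad \Pr\nolimits_\theta[Z>E_\theta Z+x]\le3e^{-x/(4\sigma)} .$$

*Proof of Theorem 4.* Increasing $\rho$ if necessary, assume $\rho\ge T^{-1/2}$, and set $\sigma=13\rho$. Identify $p^t$ with the probability of $e_1$.

Fix a cost sequence, and let $Y$ be a function of $(p^1,\dots,p^T)$ that is 9-Lipschitz in the maximum norm. Its mean squared distance from its value at the imitated rule is at most $81(\rho^2+1/T)\le\sigma^2$. Hence $\mathrm{Var}(Y)\le\sigma^2$. Also, with probability at least $1-1/T$, all such functions are simultaneously within $2\sigma$ of their means.

We will fix indices $w_1,\dots,w_T\in\{1,2\}$. Let $c^t=\xi_te_1$ if $w_t=1$, and $c^t=-\xi_te_2$ if $w_t=2$, so that $c^t_1-c^t_2=\xi_t$. Let $y^t$ be the probability that the algorithm's distribution on round $t$ gives to $e_{w_t}$. Let $k_0=1$, and let $k_t$ be $6-8\max_{s\le t}y^s$ clipped to $[0,1]$. Thus $k_t=1$ if this maximum is at most $5/8$, and $k_t=0$ if it is at least $3/4$. Put
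$$Y_t=k_{t-1}y^t,\qquad X=k_T\,\bar p,\qquad\text{where }\bar p=\frac1T\sum_tp^t .$$
These functions are 9-Lipschitz. The law of $(k_{t-1},p^t)$ at $\theta=0$ depends only on $w_1,\dots,w_{t-1}$. So we can choose the indices in order, ensuring $E_0[Y_t]\le1/2$.

Lemma 4 applies to $X$ and to each $Y_t$. To see this, take independent uniform $U_t\in[0,1]$, and simulate the algorithm until the first round with $y^t>3/4$, playing $e_{w_t}$ exactly when $\chi_t=1$ and $U_t\le4y^t/3$. The simulation uses only $U$ and the products $\chi_t\xi_t$, and it determines $X$ and every $Y_t$.

Let $\theta=\pm\theta_0$, where $\theta_0=1/(200\sigma\sqrt T)$. By Lemma 4,
$$E_\theta[Y_t]\le0.51,\qquad|E_\theta X-E_0X|\le0.01 .$$
Except with probability $3Te^{-1/(400\sigma)}+1/T$, we then have $Y_t\le0.52+2\sigma$ for all $t$. For small $\kappa_0$, this probability is at most $0.02$ and $0.52+2\sigma\le5/8$. If all $Y_t\le5/8$, induction on $t$ gives $k_t=1$, so $X=\bar p$. Consequently $|E_{\theta_0}\bar p-E_{-\theta_0}\bar p|\le0.06$.

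The expected regret is at least $\theta_0T\,E_{\theta_0}\bar p$ under $\theta_0$, and at least $\theta_0T(1-E_{-\theta_0}\bar p)$ under $-\theta_0$. These sum to at least $0.94\,\theta_0T=\Omega(\sqrt T/\rho)$. □

In particular, exact self-obliviousness forces linear regret. For $\rho>\kappa_0/\ln T$, the usual $\Omega(\sqrt T)$ bound is within a logarithm of $\sqrt T/\rho$.

### 5.2 Rules That Read Only the Sum

**Theorem 5.** *Let $\rho\le1/100$. An algorithm that follows a rule of the form $f_t(c^{1:t-1})$ within $\rho$ has expected regret $\Omega(\min\{T,(T/\rho)^{2/3}\})$ on some cost sequence.*

*Proof.* Let $G$ be the least positive integer bounding the expected regret on all cost sequences, and let $k=8\lfloor T/32\rfloor$. We may assume $G\le k/400$. The decision $e_1$ always costs $0$, and $e_2$ costs $0$ unless stated otherwise. Let $f_t(y)$ be the rule's probability of $e_2$ when the past costs of $e_2$ sum to $y$. Let $\bar f(y)$ be its average over the window $2k<t\le4k$.

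*First, $\bar f$ must change.* Put $L=10G$, and suppose $\bar f(y)>1/4$ for all integers $y\in[L,2L)$. Give $e_2$ cost $1$ on the first $y_0$ rounds, with $y_0$ uniform in $\{0,\dots,2L-1\}$. Give it cost $1$ also on an independent uniform set $I$ of $L$ rounds in the window. Given $I$, the sum before any round of the window is uniform on $2L$ consecutive integers that include those in $[L,2L)$. Hence
$$E\sum_{t\in I}f_t(c_2^{1:t-1})\ge\frac12\sum_{y=L}^{2L-1}\bar f(y)>\frac L8 .$$
The expected regret is then at least $L/8-(\rho+1/T)L>G$, a contradiction. So $\bar f(y_+)\le1/4$ for some integer $y_+\in[L,2L)$. Negating the costs gives an integer $y_-\in(-2L,-L]$ with $\bar f(y_-)\ge3/4$.

*Second, $\bar f$ changes slowly.* For an integer $|y|\le2L\le k/8$, let the first $k$ costs of $e_2$ be a uniformly random zero-one sequence with $k/2+y$ ones. Let the next $k/2$ costs be $-1$. The sum is then $y$ throughout the window.

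During the first $k$ rounds, successive plays of $e_2$ reveal successive draws without replacement from an urn. Each of the first $40G\le k/8$ draws is a one with conditional probability in $[\frac14,\frac34]$. The expected number of ones paid in these rounds is at most $G$, since the sequence could have continued with zeros. So the algorithm makes $40G$ draws or more with probability at most $1/10$.

For two values $y,y'$, these conditional probabilities differ by at most $8|y-y'|/(7k)$. Each draw therefore contributes at most $7(y-y')^2/k^2$ to the KL divergence. By Pinsker's inequality, the laws of the first $40G$ draws are within total variation $1/2$ whenever
$$|y-y'|\le\Delta=\big\lfloor k/(4\sqrt{40G})\big\rfloor ,$$
and $\Delta\ge1$. The two runs can then be coupled to have the same decisions and observations with probability at least $0.4>2/T$. With positive probability, they coincide and both follow the rule. Thus $|\bar f(y)-\bar f(y')|\le2\rho$.

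Stepping from $y_-$ to $y_+$ gives $1/2\le2\rho(4L/\Delta+1)$, and so $G^{3/2}=\Omega(T/\rho)$. □

This rate is attained on every $S$ when $\rho\ge T^{-1/2}$. In BSO, replace $Q^t$ by the density on $K$ proportional to $\exp(-\eta\,\hat c^{1:t-1}\cdot x)$, and take $\gamma=\frac12(\rho^2T)^{-1/3}$ and $R=n^2/\gamma$. Theorem 1 still applies and bounds all errors by $D=C(\sqrt{\Lambda RT}+\Lambda R)$. With $\eta=\rho/D$, the covariance identity in Lemma 3 gives total variation at most $\rho$. The exponential weights calculation of Appendix A, without switches or restarts, gives expected regret
$$\mathcal O(\Lambda/\eta+D+\eta nT+\gamma T)=\mathrm{poly}(n,\ln T)\,(T/\rho)^{2/3}.$$

## 6 Conclusions and Open Problems

We have shown that, on any decision set, a bandit algorithm can follow a full-information algorithm on every round while keeping $\tilde{\mathcal O}(\sqrt T)$ regret against an adaptive adversary. The price of accuracy $\rho$ is a factor $1/\rho$, and no rule based on cumulative costs alone will do.

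Two questions remain. Our dependence on the dimension is $n^3$, whereas $n$ suffices without self-obliviousness [7], and we do not know whether any increase is necessary. We have also not analyzed running time. REX is built from linear-fractional programs and log-concave integrals over $K$, and it would be good to find a rule with the same guarantees that is as simple to run as that of [2].

## A Analysis of the Restarting Experts Algorithm

*Proof of Lemma 1.* Write $m=m_j$, and let $u_r$ be a point with $d_r(u_r)=0$.

*Part 1.* This is clear for $t=a$. For $t>a$ we have $\Psi_{t-1}<3$, since $\Psi_a=1$ and a value of $3$ or more forces a restart. Hence $H_{t-1}\le3h_{t-1}\le3(h_t+2R)\le4h_t$, and $H_t=\max(H_{t-1},h_t)$.

*Part 2.* By part 1, $H_t(u_t)\le4m$, so the plan $(t,u_t,u_t)$ has score $0$. If $\Psi_t>2$, choose $u$ and $s\le t$ with $h_s(u)>2h_t(u)$. Put $\alpha=m/h_t(u)\le1$ and $w=(1-\alpha)u_t+\alpha u$. The functions $d_r$ are affine and nonnegative. So $d_t(w)=\alpha d_t(u)\le m$, which gives $H_t(w)\le8m$ by part 1. Also
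$$d_s(w)-d_t(w)\ge\alpha\big(h_s(u)-h_t(u)\big)\ge m .$$
The plan $(s,u_s,w)$ therefore has score at most $-m$.

*Part 3.* For fixed $s$, the score is convex in $(v,w)$ and takes values in $[-2RT,8RT]$. Take a minimizing plan, keep its $s$, and shrink $K\times K$ about its $(v,w)$ by the factor $1/T$. The resulting plans have measure at least $T^{-2n-2}$ and score at most $\min\Phi_t+10R$. Finally, $10\eta_jR+(2n+2)\ln T\le\Lambda$.

*Part 4.* It suffices to prove the inequality conditionally on the switching time $s$. The point played then has density $q\propto e^{-f}$ on $K$, where
$$f=\eta_jd_t\ \text{ if }s>t,\qquad f=\eta_j\big(d_t-d_s+2(H_t-8m)_+\big)\ \text{ if }s\le t .$$
In both cases $f$ is convex and $-8\eta_jm\le f\le3\eta_jH_t$. Let $A=f(u)-\min f$ and $\alpha=1/(2n+A)\le1/2$. Since $2n\le\eta_jm$ and $m\le H_t(u)$, we have $1/\alpha\le12\eta_jH_t(u)$.

For $x\sim q$, put $x'=(1-\alpha)x+\alpha u$. By convexity, $f(x')\le f(x)+\alpha A$. So the density of this new random point, evaluated at $x'$, is at most
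$$(1-\alpha)^{-n}q(x)\le e^{2n\alpha+\alpha A}q(x')=e\,q(x').$$
The triangle inequality in $L^2$, applied to $\alpha\,y\cdot u=y\cdot x'-(1-\alpha)\,y\cdot x$, gives
$$\alpha|y\cdot u|\le(\sqrt e+1)\sqrt{E_q[(y\cdot x)^2]}\le3\sqrt{E_q[(y\cdot x)^2]}.\qquad\square$$

*Proof of Lemma 2.* Consider an epoch with state $(a,j)$ and last round $\tau$. Let
$$W_t=\int\exp\Big(-\eta_j\big(\Phi_t+\min_{x\in K}g^{a+1:t}\cdot x\big)\Big)d\nu .$$
The quantity multiplying $-\eta_j$ is the plan's cost in the epoch plus its penalty. The penalty starts at zero and never decreases. So $W_a=1$, and since $e^{-z}\le1-z+z^2$ for $|z|\le1$,
$$\ln\frac{W_t}{W_{t-1}}\le-\eta_jE_{q^t_\omega}[g^t\cdot x]+\eta_j^2E_{q^t_\omega}[(g^t\cdot x)^2].$$
Sum over the epoch and apply part 3 of Lemma 1:
$$\sum_{t=a+1}^\tau E_{q^t_\omega}[g^t\cdot x]\le g^{a+1:\tau}\cdot u-d_\tau(u)+\Big(\min\Phi_\tau+\frac{m_j}8\Big)+\eta\sum_{t=a+1}^\tau E_{q^t_\omega}[(g^t\cdot x)^2].$$
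Let the epochs be numbered $0,\dots,J$. All but the last end with $\Psi_\tau>2$. By part 2 of Lemma 1, the terms in parentheses sum to at most
$$-\frac78(m_J-m_0)+\frac{m_J}8\le m_0-\frac38\sum_{j=0}^Jm_j .$$
Adding the epochs and using $h_\tau=m_j+d_\tau$ proves the lemma. □

## B Concentration Under Erasures

*Proof of Lemma 4.* Let $Z_i=E[Y\mid\xi,\chi_i=0]$, which does not depend on $\xi_i$. Given $\xi$, the $\chi_i$ are independent with variance $3/16$, and $\mathrm{Cov}(Y,\chi_i\mid\xi)=(Z-Z_i)/4$. Bessel's inequality gives
$$\sum_i(Z-Z_i)^2\le3\sigma^2\qquad\text{for every }\xi. \tag{8}$$

The Efron-Stein inequality [17] states that $\mathrm{Var}(f)\le\sum_iE[(f-f_i)^2]$ whenever each $f_i$ omits the $i$th of the independent arguments of $f$. Hence $\mathrm{Var}_\theta(Z)\le3\sigma^2$, and
$$\Big|\frac d{d\theta}E_\theta Z\Big|=\frac{|\mathrm{Cov}_\theta(Z,\sum_i\xi_i)|}{1-\theta^2}\le\sqrt{\frac{3\sigma^2T}{1-\theta^2}}\le2\sigma\sqrt T .$$

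For the tail we use a standard iteration (see Chapter 3 of [17]). Let $M(\beta)=E_\theta[e^{\beta(Z-E_\theta Z)}]$, with $0<\beta\le1/(4\sigma)$. By (8), $\beta|Z-Z_i|\le1$, so
$$|e^{\beta Z/2}-e^{\beta Z_i/2}|\le\beta|Z-Z_i|\,e^{\beta Z/2}.$$
Efron-Stein applied to $e^{\beta Z/2}$ now gives $M(\beta)-M(\beta/2)^2\le3\beta^2\sigma^2M(\beta)$, and so
$$\ln M(\beta)\le2\ln M(\beta/2)+6\beta^2\sigma^2 .$$
Since $2^i\ln M(2^{-i}\beta)\to0$, iterating yields $\ln M(\beta)\le12\beta^2\sigma^2$. Markov's inequality at $\beta=1/(4\sigma)$ completes the proof. □
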